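\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,paralist}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\Qs}{\mathbf{Q}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\dist}{dist}

\title{Strong Lagrangian theory for storage with piecewise convex buffering costs, with tariffs of linear size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a store whose trading costs are convex but whose buffering costs are only piecewise convex, as happens when loss of load is penalised and shocks take finitely many values. For a convex deterministic problem, the strong Lagrangian theorem of Cruise and Zachary certifies optimality by a single unit price in each period. We extend it to piecewise convex buffering costs and to arbitrary finite scenario trees, on which shocks act by nondecreasing piecewise affine maps. If these costs and maps have $K$ breaks in all, and the convex functions involved have finite slopes, then optimality is characterised exactly by continuous piecewise affine tariffs, each with at most $11K+1$ blocks. The order of this bound is best possible, while one concave kink in each trading cost can force exponentially many blocks. For the deterministic problem with integer levels at most $U$, we also find a global optimum in $O(1+K\log^2U)$ times the time bound for one convex problem.
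\end{abstract}

\section{Introduction}
\label{sec:intro}

An energy store may earn money by moving energy from cheap periods to dear ones, and it may also be held in readiness against sudden shortfalls. These uses compete for the same energy. A natural way to reconcile them is to put a price on the contents of the store, so that each decision may be judged within its own period. It is then important to know whether such prices exist, and how complicated they need to be.

Cruise and Zachary~\cite{CZ}, extending work on arbitrage alone~\cite{CFGZ}, reduce the control of such a store to the minimisation of $\sum_t[C_t(x_t)+A_t(s_t)]$ under capacity and rate constraints. Here $x_t$ is the amount traded, $s_t$ is the level, and $A_t$ is the expected cost of shocks. Their main result \cite[Theorem~5]{CZ} is that, when all the $C_t$ and $A_t$ are convex, optimality is equivalent to the existence of Lagrange multipliers. These determine one unit price for stored energy in each period.

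Convexity of $A_t$ is a real restriction. The first of the two risk measures proposed in \cite[Section~4]{CZ} is loss of load, for which the immediate cost of a shock $Z$ is proportional to $\Pr(Z>s)$. When shocks come from the failure of generators this is a step function. Further, the later effects of a shock are absorbed in~\cite{CZ} into $A_t$, which is taken as known. If they are modelled explicitly, the level moves from $s$ to $\max(s-Z,0)$, and this is a second source of nonconvexity.

It is classical that duality gaps may be closed by allowing prices to be arbitrary functions~\cite{Gould,TW}. For a store the value functions of dynamic programming will do, and Bach~\cite{Bach} gives a duality with function-valued multipliers for general submodular objectives. Such prices need have no finite description. Finite families of price functions are studied by Fix and Agarwal~\cite{FA} and by Bauermeister et al~\cite{BLMMC}, who bound the remaining gap and show how it decreases as the family is enlarged. Likewise the bounds of Zhang and Sun~\cite{ZS} for nonlinear cuts in nonconvex stochastic programmes depend on the accuracy sought.

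Exact results are available for particular costs. Kolmogorov et al~\cite{KPR} treat piecewise linear costs coupled by total variation on a tree. Bhathena et al~\cite{BFGK} treat quadratic costs with indicator variables on a tree, and show that the value functions have linearly many quadratic pieces. In both cases the form of the costs allows the value functions themselves to be written down. Related problems with indicator variables have been reduced to submodular minimisation~\cite{AG,HGP}.

Here the convex functions are arbitrary, apart from having finite slopes, so that the value functions are in general not piecewise polynomial. We show that the gap is nevertheless closed exactly by \emph{block tariffs}, in which the marginal price of stored energy is constant on each of finitely many ranges of the level. If the buffering costs and shock dynamics have $K$ breaks in total, then $11K+1$ blocks suffice at every node of any finite scenario tree (Theorem~\ref{thm:main}). The deterministic case with $K=0$ gives the theorem of~\cite{CZ}. The new content is the count: there may be $2^K$ ways of choosing convex pieces, each with its own multipliers, yet the number of blocks is linear in $K$ and depends on nothing else. We know of no earlier bound of this kind.

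The proof alternates two operations. One splits the tree at a node. The other divides the range of levels into strips, along plans which have been made optimal by lowering some costs. We rely on the lattice arguments of Topkis~\cite{Topkis}, and our way of joining strips is a form of the crossing argument of Aubry--Mather theory (see~\cite{Bangert}).

Section~\ref{sec:problem} sets out the model and Section~\ref{sec:order} develops the two operations. Section~\ref{sec:lagrange} proves the main theorem, together with a version which is local in time. Section~\ref{sec:algorithm} gives an algorithm for the deterministic problem with integer levels. The examples of Section~\ref{sec:examples} show that linearly many blocks may be needed, and that the trading costs cannot be treated as the buffering costs are.

\section{Problem formulation}
\label{sec:problem}

We work on a finite tree with root $o$. Each node $n\ne o$ represents a time period, together with all that has been observed before it begins. Write $n^-$ for its parent and $\ch(n)$ for the set of its children. Let $w_n>0$ be the probability of $n$ given $n^-$, and $\bar w_n$ the unconditional probability of $n$.

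A \emph{plan} $s$ specifies a planned level $s_n\in D_n=[0,E_n]$ for each $n\neq o$. The initial level $s_o$ is given, and we put $D_o=\{s_o\}$. After any shock in the preceding period, the store enters the node $n$ at the level $g_n(s_{n^-})$, where $g_n$ is nondecreasing. The amount traded is therefore
\[
 x_n(s)=s_n-g_n(s_{n^-}),
\]
and this must lie in a compact interval $X_n$. The trade costs $C_n(x_n(s))$, where $C_n$ is convex and finite on $\R$. The expected immediate cost of the next shock is $A_n(s_n)$. Our problem is:
\begin{compactitem}
\item[$\Qs$:] choose a plan $s$, with $x_n(s)\in X_n$ for all $n\ne o$, to minimise
\begin{equation}\label{eq:obj}
 \sum_{n\ne o}\bar w_n\,[C_n(x_n(s))+A_n(s_n)].
\end{equation}
\end{compactitem}
When the tree is the path $0,1,\dots,T$ and every $g_t$ is the identity, this is the deterministic problem $\Ps$ of~\cite{CZ}.

A \emph{list of pieces} on a compact interval $D$ is a sequence $(I_p,f_p)$, $0\le p\le k$. The $I_p$ are closed intervals, possibly single points, with union $D$ and with $\max I_{p-1}=\min I_p$. The $f_p$ are convex and finite on $\R$. We say that the list has $k$ \emph{breaks}, and that it defines the function
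\begin{equation}\label{eq:pieces}
 v\mapsto\min\{f_p(v):v\in I_p\},\qquad v\in D.
\end{equation}
We assume throughout that each $A_n$ is defined by a list with $k_n$ breaks, and that $g_c$ is affine on each interval of this list for every $c\in\ch(n)$. We put
\[
 K=\sum_{n\ne o}k_n.
\]
We assume also that $\Qs$ is feasible. The $g_n$ are continuous and the $A_n$ lower semicontinuous, so the minimum $V^*$ of~\eqref{eq:obj} is attained.

\begin{remark}
Suppose that the shock $Z$ at the node $n$ takes finitely many nonnegative values, the value $z_c$ leading to the child $c$. Then $A_n(s)=a\Pr(Z>s)$ and $g_c(s)=\max(s-z_c,0)$ satisfy our assumptions, with one break for each value in $(0,E_n]$. A convex charge for unserved energy adds no breaks. The assumptions do exclude costs which are strictly concave on an interval.
\end{remark}

\section{Characterisation of least-cost plans}
\label{sec:order}

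For the purposes of induction we need a slightly wider class of problems, without rate constraints. A \emph{system} consists of a finite rooted tree, whose root we again call $o$, and of the following data:
\begin{compactenum}[(a)]
\item for every node $n$, a compact interval $D_n$ and a function $G_n$ on it, defined by a list of pieces $(I_{n,p},f_{n,p})$, $0\le p\le k_n$;
\item for every $n\ne o$, a function $h_n(u,v)=C_n(v-g_n(u))$, where $C_n$ is convex and finite on $\R$, and $g_n$ is nondecreasing on $D_{n^-}$ and affine on each $I_{n^-,p}$.
\end{compactenum}
The system has $k=\sum_nk_n$ breaks. A plan $s\in\prod_nD_n$ has cost
\[
 J(s)=\sum_nG_n(s_n)+\sum_{n\ne o}h_n(s_{n^-},s_n),
\]
and the system is \emph{nonnegative} if $J(s)\ge0$ for all plans.

A \emph{labelled plan} $\omega$ specifies at each node a label $p_n$ and a level $s_n\in I_{n,p_n}$. Its cost $J(\omega)$ is defined as above, with $f_{n,p_n}$ in place of $G_n$. Thus $J(s)$ is the least cost of a labelling of $s$. The labelled plans form a compact set on which the cost is continuous. We order them coordinatewise, and write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The following submodularity property is standard~\cite{Topkis}.

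\begin{proposition}\label{prop:lattice}
For $u\le u'$ and $v\le v'$,
\begin{equation}\label{eq:sub}
 h_n(u,v)+h_n(u',v')\le h_n(u,v')+h_n(u',v).
\end{equation}
If $\omega$ and $\omega'$ are labelled plans, then so are $\omega\wedge\omega'$ and $\omega\vee\omega'$, and
\begin{equation}\label{eq:lattice}
 J(\omega\wedge\omega')+J(\omega\vee\omega')\le J(\omega)+J(\omega').
\end{equation}
The last inequality holds for each term of $J$ separately.
\end{proposition}

\begin{proof}
The two arguments of $C_n$ on the left of~\eqref{eq:sub} lie between those on the right and have the same sum, so \eqref{eq:sub} follows from convexity. At any node, two pairs $(p,s)$ and $(p',s')$ are comparable, since $p<p'$ implies $s\le s'$. Taking the minimum and maximum therefore only sorts these pairs. The node terms in~\eqref{eq:lattice} thus balance, and the edge terms are covered by~\eqref{eq:sub}.
\end{proof}

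Our first operation shares out the cost at one node among the parts of the tree which meet there.

\begin{proposition}\label{prop:split}
Let $m$ be a node of a nonnegative system with $k$ breaks, and let $\Gamma_1,\dots,\Gamma_d$, $d\ge1$, be the components of the tree with $m$ removed. There are functions $R_1,\dots,R_d$ on $D_m$ such that
\begin{compactenum}[(i)]
\item each $R_i$ is defined by at most $k+1$ affine pieces, the interval of each being contained in some $I_{m,p}$;
\item $\sum_iR_i\le G_m$;
\item for each $i$, the system on $\Gamma_i\cup\{m\}$, with $R_i$ in place of $G_m$, is nonnegative.
\end{compactenum}
\end{proposition}

\begin{proof}
For $z\in D_m$ let $B_i(z)$ be the least cost of a labelled plan on $\Gamma_i$, including the edge to $m$, when $s_m=z$. Each $B_i$ is continuous, and $G_m+\sum_iB_i\ge0$.

By Proposition~\ref{prop:lattice} the compact set of minimisers for $B_i(z)$ is closed under $\wedge$. It therefore has a least element $\omega_i(z)$, namely one whose coordinates have the smallest sum. For $z<z'$ the same proposition shows that $\omega_i(z)\wedge\omega_i(z')$ is a minimiser at $z$, so that $\omega_i(z)\le\omega_i(z')$.

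The sum of all the labels of $\omega_1(z),\dots,\omega_d(z)$ is thus nondecreasing in $z$, with values in $\{0,\dots,k-k_m\}$, and where it is constant so is every label. Hence there is a set of at most $k-k_m$ points such that the labels are constant on every interval avoiding this set. Cut each $I_{m,p}$ at those of the points which lie in its interior. This gives at most $k+1$ consecutive closed intervals $I'_j$.

Fix one of these, cut from $I_{m,p}$ say. Fix also the labels which hold in its interior, or at its only point. With these labels, and on $I'_j$, every $g_n$ is given by an affine formula. Using these formulae, and minimising over the levels in $\Gamma_i$ allowed by the labels, we obtain a function $B_{ij}$ which is convex and finite on $\R$. It agrees with $B_i$ on $I'_j$, at the end points by continuity.

The convex function $f_{m,p}+\sum_iB_{ij}$ is nonnegative on $I'_j$. Let $z_0$ minimise it there. It has a subgradient $\sigma$ at $z_0$ with $\sigma(z-z_0)\ge0$ on $I'_j$, and we may write $\sigma=\sigma_0+\sum_i\sigma_i$ as a sum of subgradients of its terms. Let $\ell_{ij}$ be the supporting line to $B_{ij}$ at $z_0$ with slope $\sigma_i$. Then
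\begin{equation}\label{eq:tangent}
 \ell_{ij}\le B_i,\qquad f_{m,p}+\sum_i\ell_{ij}\ge0\qquad\text{on }I'_j.
\end{equation}
Define $R_i$ by the pieces $(I'_j,-\ell_{ij})$. Then (i) holds, and the first inequality in~\eqref{eq:tangent} gives $R_i+B_i\ge0$, which is (iii). For (ii), given $z$, choose a piece $p$ attaining $G_m(z)$ and an interval $I'_j\ni z$ cut from $I_{m,p}$, and use the second inequality.
\end{proof}

Splitting may create many breaks at $m$. Our second operation separates them from each other.

\begin{proposition}\label{prop:strips}
Suppose that a nonnegative system has $r$ breaks at the node $m$ and $b$ breaks elsewhere. The functions $f_{m,p}$ may be lowered by nonnegative constants so that the system remains nonnegative and has plans $\pi^0\le\dots\le\pi^r$ of cost zero with the following property. Let $\pi^{-1}$ and $\pi^{r+1}$ be the least and greatest of all plans. For $0\le j\le r+1$, the restriction of the lowered system to the \emph{strip} $\pi^{j-1}\le s\le\pi^j$ is a nonnegative system which has
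\begin{compactenum}[(i)]
\item one break at $m$ if $1\le j\le r$, and none if $j=0$ or $j=r+1$;
\item $b_j$ breaks elsewhere, where $\sum_jb_j=b$.
\end{compactenum}
\end{proposition}

\begin{proof}
For each $p$, subtract from $f_{m,p}$ the least cost of a labelled plan whose label at $m$ is $p$. The system remains nonnegative, and for each $p$ it now has a labelled plan $\omega^p$ of cost zero with label $p$ at $m$. By~\eqref{eq:lattice} and nonnegativity, the maximum of two labelled plans of cost zero has cost zero. Hence $\pi^j=\omega^0\vee\dots\vee\omega^j$ has cost zero, and its label at $m$ is $j$. Give $\pi^{-1}$ the least label, and $\pi^{r+1}$ the greatest, at every node.

Let $(p,y)$ and $(p',y')$ be the labels and levels of $\pi^{j-1}$ and $\pi^j$ at a node $n$. In the strip use the pieces $p,\dots,p'$, restricted to $[y,y']$. The counts (i) and (ii) follow, the latter because the differences $p'-p$ telescope.

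It remains to check that this shorter list defines the restriction of $G_n$. A piece with label less than $p$ can meet $[y,y']$ only at $y$. If there is such a piece then $p>0$, so that $\pi^{j-1}$ is one of the plans of cost zero. Its label then attains $G_n(y)$, since otherwise relabelling would give a negative cost. Thus the omitted piece is not needed. The same argument applies at $y'$.
\end{proof}

\section{Lagrangian theory and characterisation by tariffs}
\label{sec:lagrange}

A \emph{tariff with at most $N$ blocks} is a continuous function on a compact interval which may be divided into at most $N$ subintervals, on each of which the function is affine. A \emph{certificate} for a system is a family of tariffs $\Lambda_n$ on $D_{n^-}$, $n\ne o$, such that all the \emph{slacks}
\begin{align*}
 e_n(u,v)&=h_n(u,v)+G_n(v)+\sum_{c\in\ch(n)}\Lambda_c(v)-\Lambda_n(u),
   &&u\in D_{n^-},\ v\in D_n,\\
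 e_o(v)&=G_o(v)+\sum_{c\in\ch(o)}\Lambda_c(v),&&v\in D_o,
\end{align*}
are nonnegative. The tariffs cancel on summation, so that for every plan
\begin{equation}\label{eq:sum}
 J(s)=e_o(s_o)+\sum_{n\ne o}e_n(s_{n^-},s_n).
\end{equation}
Certificates may be reassembled after either of our two operations.

\begin{proposition}\label{prop:join}
\begin{compactenum}[(i)]
\item Suppose that a system is split at $m$ into systems on the sets $\Gamma_i\cup\{m\}$, with costs $R_i$ at $m$ such that $\sum_iR_i\le G_m$. Then certificates for the parts together form a certificate for the whole.
\item Suppose that $J(\pi)=0$, and that $\Lambda^-$ and $\Lambda^+$ are certificates for the restrictions of the system to $s\le\pi$ and to $s\ge\pi$. Then $\Lambda_n^-$ and $\Lambda_n^+$ agree at $\pi_{n^-}$ for each $n\neq o$, and the tariffs obtained by joining them there form a certificate for the whole.
\end{compactenum}
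\end{proposition}

\begin{proof}
In (i) every edge belongs to exactly one part. The slack at $m$ is at least the sum of the slacks at its copies in the parts, and the other slacks are unchanged.

For (ii), it follows from~\eqref{eq:sum} that all the slacks of both certificates vanish along $\pi$. Working up from the leaves, we see that $\Lambda_n^-(\pi_{n^-})$ and $\Lambda^+_n(\pi_{n^-})$ both equal the cost incurred by $\pi$ at $n$, at its descendants, and on the edges into these nodes. The joined functions are therefore tariffs.

The slack at the root is nonnegative. So is $e_n(u,v)$ when $u$ and $v$ are both weakly below, or both weakly above, the corresponding levels of $\pi$. In the remaining cases \eqref{eq:sub} gives
\[
 e_n(u,v)+e_n(\pi_{n^-},\pi_n)\ge e_n(u,\pi_n)+e_n(\pi_{n^-},v),
\]
because the functions of one variable cancel. The second term on the left is zero, and both terms on the right are of the kind already dealt with.
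\end{proof}

\begin{proposition}\label{prop:count}
A nonnegative system with $k$ breaks has a certificate in which each tariff has at most $N(k)$ blocks, where $N(0)=1$ and $N(k)=11k-8$ for $k\ge1$.
\end{proposition}

\begin{proof}
There is nothing to prove for a tree with one node. Otherwise we use induction on $k$.

\emph{The case $k=0$.} This is ordinary convex duality, and follows by induction on the number of nodes. Proposition~\ref{prop:split} at the root gives an affine function $R_c$ for each child $c$. Put $\Lambda_c=-R_c$, so that $e_o\ge0$. On the subtree rooted at $c$, replace $G_c(v)$ by the convex function
\[
 G_c(v)+\min_{u\in D_o}[h_c(u,v)+R_c(u)].
\]
This gives a nonnegative system without breaks. It has an affine certificate, whose inequality at the root $c$ says that $e_c\ge0$.

\emph{The cases $k=1,2$.} For each vector $\kappa$ of labels, retaining only the piece $\kappa_n$ at each node gives a nonnegative system without breaks. Let $(\ell_n^\kappa)$ be an affine certificate for it, and define on $D_{n^-}$
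\[
 L_n^\kappa(u)=\ell_n^\kappa(u)-M\dist(u,I_{n^-,\kappa_{n^-}}).
\]
Since $h_n$ is Lipschitz on $D_{n^-}\times D_n$, for large $M$ we have
\begin{equation}\label{eq:kappa}
 L_n^\kappa(u)\le h_n(u,v)+f_{n,\kappa_n}(v)+\sum_{c\in\ch(n)}L_c^\kappa(v),
 \qquad u\in D_{n^-},\ v\in I_{n,\kappa_n}.
\end{equation}
Write $\kappa=(\alpha,\beta)$, where $\alpha$ consists of the labels at $n$ and its descendants, and put
\[
 \Lambda_n(u)=\min_\alpha\max_\beta L_n^{(\alpha,\beta)}(u).
\]
Given $v\in D_n$, form $\alpha$ from a label at $n$ attaining $G_n(v)$ and, for each child $c$, labels attaining the minimum in $\Lambda_c(v)$. For every $\beta$ we then have $L_c^{(\alpha,\beta)}(v)\le\Lambda_c(v)$. Substituting in~\eqref{eq:kappa} and maximising over $\beta$ gives $e_n(u,v)\ge0$. The same choice of labels at the root gives $e_o\ge0$.

We now count blocks. Let $k=1$, so that there are two functions $L_n^\kappa$. If the break is not at $n^-$, both are affine. If it is, both are affine on either side of the break, and their difference is affine on all of $D_{n^-}$. In either case $\Lambda_n$ has at most $3$ blocks.

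Let $k=2$. If $n^-$ has at most two pieces, then on each of them $\Lambda_n$ is formed from at most four lines, which have at most six crossings. This gives at most $14$ blocks. If $n^-$ has three pieces, there are three lines on each, giving at most $12$ blocks.

\emph{The case $k\ge3$.} Choose $m$ so that each component of the tree without $m$ has at most $\lfloor k/2\rfloor$ breaks. (Start anywhere, and keep stepping into a component with more than $k/2$ breaks; no step is ever reversed.) Split at $m$ by Proposition~\ref{prop:split}. By Proposition~\ref{prop:join}(i) it is enough to treat each part separately.

A part has $r\le k$ breaks at $m$ and $b\le\lfloor k/2\rfloor$ elsewhere. Divide it into strips by Proposition~\ref{prop:strips}. Each strip has at most $\lfloor k/2\rfloor+1<k$ breaks, so the inductive hypothesis applies. Each of the $r$ inner strips needs at most $N(b_j+1)=11b_j+3$ blocks, and each of the two outer strips at most $N(b_j)\le11b_j+1$.

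Join these certificates in turn along $\pi^0,\dots,\pi^r$ by Proposition~\ref{prop:join}(ii). The result is a certificate for the lowered costs, and hence for the original ones. The number of blocks in each tariff is at most
\[
 11\lfloor k/2\rfloor+3k+2\le11k-8,
\]
since $11\lceil k/2\rceil\ge3k+10$ for every $k\ge3$.
\end{proof}

We can now give the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, there are tariffs $\Lambda_n$ on $D_{n^-}$, $n\ne o$, each with at most $11K+1$ blocks, such that for every $n\neq o$ and every solution $s^*$ of the problem $\Qs$:
\begin{compactenum}[(i)]
\item for all $u\in D_{n^-}$ and $v\in D_n$ with $v-g_n(u)\in X_n$,
\begin{equation}\label{eq:main}
 \Lambda_n(u)\le C_n(v-g_n(u))+A_n(v)+\sum_{c\in\ch(n)}w_c\Lambda_c(v);
\end{equation}
\item equality holds in~\eqref{eq:main} at $(u,v)=(s^*_{n^-},s^*_n)$.
\end{compactenum}
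Conversely, if a feasible plan $s^*$ and any real functions $\Lambda_n$ satisfy (i) and (ii), then $s^*$ solves $\Qs$ and $V^*=\sum_{c\in\ch(o)}w_c\Lambda_c(s_o)$.
\end{theorem}

\begin{proof}
We first remove the rate constraints. Put $C_n^M(x)=C_n(x)+M\dist(x,X_n)$. We claim that, for large $M$, the objective~\eqref{eq:obj} with $C_n^M$ in place of $C_n$ is at least $V^*$ for every plan.

It suffices to consider each of the finitely many label vectors. On the corresponding box of levels the $x_n(s)$ are affine, and the unpenalised labelled objective is Lipschitz. If the box contains no feasible plan, then $\sum_n\dist(x_n(s),X_n)$ is bounded away from zero on it. Otherwise we use Hoffman's bound~\cite{Hoffman}: the distance from a point to a nonempty polyhedron is at most a constant times the total violation of its defining inequalities. Thus each $s$ in the box is within a constant multiple of $\sum_n\dist(x_n(s),X_n)$ of a feasible plan in the box. In either case the claim follows.

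Now put $G_o=-V^*$ and, for $n\ne o$,
\[
 G_n=\bar w_nA_n,\qquad h_n(u,v)=\bar w_nC_n^M(v-g_n(u)).
\]
This is a nonnegative system with $K$ breaks. Take the certificate of Proposition~\ref{prop:count}, and divide the tariff at $n$ by $\bar w_n$. Since $\bar w_c=\bar w_nw_c$ for $c\in\ch(n)$, we obtain (i). A solution $s^*$ has $J(s^*)=0$, so (ii) follows from~\eqref{eq:sum}.

For the converse, evaluate~\eqref{eq:main} along any feasible plan, multiply by $\bar w_n$ and sum. This shows that the cost of the plan is at least $\sum_{c\in\ch(o)}w_c\Lambda_c(s_o)$, and by (ii) there is equality for $s^*$.
\end{proof}

The slope of $-\Lambda_n$ is the marginal value of the energy planned to be held at the end of the preceding period. Given the tariffs, global optimality is verified by one inequality in two variables at each node.

\begin{remark}
For the problem $\Ps$ with $K=0$ the tariffs are affine, and (i) and (ii) say that $(s^*_{t-1},s^*_t)$ solves a convex problem with linear constraints. Attach multipliers to the capacity constraints of this problem, and add the resulting inequalities over $t$. The tariffs cancel, and we recover \cite[Theorem~5]{CZ}, with $\lambda^*_t$ the sum of the multipliers attached to $s_t$.
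\end{remark}

Usually $K$ grows with the length of the horizon. In the deterministic problem, however, only nearby breaks matter if the store periodically forgets its past. Suppose that $E_t=E$ and $0\in X_t$ for all $t$, and that $s_0\in[0,E]$. Say that a window $[t',t'']$ \emph{regenerates} if some least-cost feasible path across it from empty to empty, and some least-cost feasible path from full to full, have the same level at some time. Comparisons of extreme end conditions are familiar from the study of forecast horizons; see Prat et al~\cite{Prat}.

\begin{proposition}\label{prop:local}
For such a problem $\Ps$, let $0=t_0<\dots<t_q=T$. Suppose that each window $[t_{i-1},t_i]$ regenerates, and that $\sum_{t_{i-1}<t\le t_i}k_t\le K_0$ for each $i$. Then Theorem~\ref{thm:main} holds with at most $55K_0+1$ blocks in each tariff, whatever the value of $T$.
\end{proposition}

\begin{proof}
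Remove the rate constraints as above. By the same argument we may take $M$ so large that the $2q$ paths in the definition of regeneration also remain optimal. Let $H_i(u,v)$ be the least cost of crossing the $i$th window from $u$ to $v$, omitting the buffering costs at its two ends. By Proposition~\ref{prop:lattice},
\[
 H_i(u,v')+H_i(u',v)-H_i(u,v)-H_i(u',v')\ge0,\qquad u\le u',\ v\le v'.
\]
This quantity is additive under subdivision of the rectangle $[u,u']\times[v,v']$. Exchanging the two paths where they meet shows that it is at most zero for $[0,E]^2$. It therefore vanishes for every rectangle, and we may write $H_i(u,v)=\alpha_i(u)+\gamma_i(v)$.

Put $\alpha_{q+1}=0$. Adding constants to the $A_{t_i}$ changes the required tariffs only by constants, so we may suppose that $\gamma_i+A_{t_i}+\alpha_{i+1}$ has minimum zero for $1\le i\le q$. Then $V^*=\alpha_1(s_0)$.

For $1\le i<q$ consider the system on $[t_{i-1},t_{i+1}]$ with both end levels fixed at $0$, and with end costs $-\alpha_i(0)$ and $-\gamma_{i+1}(0)$. It is nonnegative and has at most $2K_0$ breaks. Splitting it at $t_i$ gives functions $R_i^-$ and $R_i^+$, each with at most $2K_0$ breaks, such that
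\[
 R_i^-\ge-\gamma_i,\qquad R_i^+\ge-\alpha_{i+1},\qquad R_i^-+R_i^+\le A_{t_i}.
\]
Put also $R_0^+=-V^*$ on $\{s_0\}$, and $R_q^-=A_T$. The $i$th window, with end costs $R_{i-1}^+$ and $R_i^-$, is now a nonnegative system with at most $5K_0$ breaks. Apply Proposition~\ref{prop:count} to each window, combine the certificates by Proposition~\ref{prop:join}(i), and conclude as in Theorem~\ref{thm:main}.
\end{proof}

\section{Determination of $s^*$}
\label{sec:algorithm}

We now restrict attention to the problem $\Ps$ with integer levels, where $s_0$, the capacities and the rate limits are integers and all levels lie in $[0,U]$, $U\ge2$. We compute an optimal plan, and make no claim about the time needed to compute the tariffs.

Give each integer level the least label attaining the minimum in~\eqref{eq:pieces}. Labels are then nondecreasing in the level, and $A_t$ is convex on the range of levels having any one label. We suppose that the label of a level, and the range of a label, are available in unit time. We suppose also that a bound on the costs over the possible levels and increments is known. Any violation of a rate constraint is by at least one unit, so we may then replace $C_t$ by $C_t^M$ for a known $M$, and drop these constraints.

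Let $\phi(n)$ bound the time needed to solve an integer problem of this form with at most $n$ periods, \emph{convex} costs and arbitrary bounds on the levels. We assume that $\phi(n)/n$ is nondecreasing and at least $1$. Any convex solver may be used, for example that of Ahuja et al~\cite{AHO}.

The least cost for given labels is a submodular function of the labels, by Proposition~\ref{prop:lattice}, so one could proceed as in~\cite{AG,HGP}. However, the bounds known to us for general exact submodular minimisation, such as~\cite{LSW}, require a number of convex solutions at least quadratic in $K$. We use instead the standard bisection for monotone minimisers (see~\cite{SMAWK}), together with a recursion over short windows which absorbs its overhead.

\begin{theorem}\label{thm:alg}
Under the above assumptions an optimal integer plan can be found in time $O((1+K\log^2U)\,\phi(T))$.
\end{theorem}

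\begin{proof}
A \emph{task} consists of times $a<b$ and integer intervals $D_t$, $a\le t\le b$, of permitted levels, where $D_a$ is a single point. Its length is $n=b-a$. Its number $k$ of breaks is the sum over $t$ of the difference between the labels of the two ends of $D_t$. Call a permitted path \emph{optimal} if it has least cost among permitted paths with the same ends.

A \emph{profile} at time $t$ divides $D_t$ into at most $k+1$ intervals, called \emph{runs}. It gives for each run a label vector such that every level in the run is reached by an optimal path having those labels. The task is to find a profile at time $b$. Reversing time replaces $C_t(x)$ by the convex function $C_t(-x)$, so the same definitions apply to \emph{backward} tasks, in which $D_b$ is a single point.

Let $\pi\le\pi'$ be optimal paths from time $a$ to the levels $v^-$ and $v^+$ at some time. Let $\sigma$ be an optimal path to a level $v\in[v^-,v^+]$ at that time. Two applications of~\eqref{eq:lattice} show that
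\begin{equation}\label{eq:clamp}
 (\sigma\vee\pi)\wedge\pi'\quad\text{is an optimal path to }v.
\end{equation}
If $\pi$ and $\pi'$ have the same labels, then so does this path.

A task with $k=0$ or $n=1$ is solved directly in time $O((k+1)n)$. Put $d=\lceil\log_2U\rceil+2$ and $r=4d$. We show by induction on $n$ that a task with $k\ge1$ takes time at most $\theta k\phi(n)$, for some $\theta=O(d^2)$. Divide $[a,b]$ into at most $r$ windows, each of length at most $n'=\lceil n/r\rceil$. We carry the profile across these in turn. Let $[t,t']$ be the current window, a profile at $t$ being known.

\emph{One end level.} Suppose that a given strip contains an optimal path to the level $v$ at time $t'$. Solve the backward task on $[t,t']$ which starts from $v$ and is confined to the strip. Intersect its runs with those of the profile at $t$. Each resulting interval comes with labels for the whole of $[a,t']$. For each interval, solve the convex problem over permitted paths which have these labels, pass through the interval at time $t$, and end at $v$.

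The best of these solutions is optimal. Indeed, let an optimal path in the strip pass through $u$ at time $t$. Its parts before and after $t$ may be replaced, at no greater cost, by paths having the labels which the two profiles assign to $u$.

\emph{All end levels.} In a first round treat $v=\min D_{t'}$, using all permitted levels. In a second treat $v=\max D_{t'}$, using the strip above the first path. In each later round, consider the consecutive treated levels $v^-<v^+$ such that $v^+-v^-\ge2$ and their paths have different labels. For each such pair treat $\lfloor(v^-+v^+)/2\rfloor$, using the strip between the two paths.

By the argument for~\eqref{eq:clamp}, each strip contains an optimal path, and we may move the path which we find into the strip. The stored paths therefore remain ordered. After at most $d$ rounds in all, no such pairs remain. By~\eqref{eq:clamp} we then have a label vector for every level in $D_{t'}$. These vectors are nondecreasing in the level, so they form at most $k+1$ runs.

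\emph{Running time.} There are at most $k$ strips in a round, since the labels increase across each. At time $t$ their intervals overlap at most in end points. Hence they meet the runs of the known profile at most $2k+1$ times in all, and their backward profiles have at most $2k$ runs in all. A round therefore needs $O(k)$ convex solutions, and $O(kn)$ further time apart from the backward tasks.

Fix the number of a round. The breaks of its backward tasks, summed over all strips and all windows, number at most $k$, since label differences telescope. Those backward tasks which are solved directly may be included in the bound $O(kn)$ above. If $n\le r$ there are no others. If $n>r$ then $\phi(n')\le2\phi(n)/r$, and the others take time at most
\[
 d\,\theta k\,\phi(n')\le\tfrac12\theta k\,\phi(n).
\]
The total time is thus at most $(\theta/2+c\,dr)k\phi(n)$ for an absolute constant $c$, and the induction holds with $\theta=8cd^2$.

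Finally, find a profile at time $T$ for the original problem, solve one convex problem for each of its at most $K+1$ runs, and take the best solution.
\end{proof}

\section{Examples}
\label{sec:examples}

We give three deterministic examples which show the limits of possible improvement. The first is a purchase with market impact, followed by exposure to loss of load.

\begin{proposition}\label{prop:lower}
For each $K\ge1$ there is a problem $\Ps$ with $T=2$ and $K$ breaks for which any tariffs satisfying conditions (i) and (ii) of Theorem~\ref{thm:main} include one with at least $K+1$ blocks.
\end{proposition}

\begin{proof}
Take $s_0=0$ and $E_1=E_2=K$. In the first period let $X_1=[0,K]$, $C_1(x)=x^2$ and $A_1=0$. In the second let $X_2=\{0\}$, $C_2=0$ and
\[
 A_2(s)=K^2-\lfloor s\rfloor^2=K^2\Pr(Z>s),
\]
where $Z$ is integer valued with $\Pr(Z\le j)=j^2/K^2$ for $0\le j\le K$. Then $\Lambda_1(0)=V^*=K^2$, and \eqref{eq:main} for the two periods gives
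\[
 K^2-u^2\le\Lambda_2(u)\le K^2-\lfloor u\rfloor^2,\qquad 0\le u\le K.
\]
The two bounds agree at $0,1,\dots,K$. No block can contain two of these points, since the chord joining them passes strictly below $K^2-u^2$.
\end{proof}

The worst-case number of blocks thus lies between $K+1$ and $11K+1$. We have not determined the best constant.

The second example has convex buffering costs, but a concave kink at zero in each trading cost. Kinks of this kind arise when an inefficient store faces negative prices.

\begin{proposition}\label{prop:exp}
For each $m\ge1$ there is a problem $\Ps$ with $T=2m$, with every $A_t$ convex and every $C_t$ consisting of two affine pieces, for which any tariffs satisfying conditions (i) and (ii) of Theorem~\ref{thm:main} include one with at least $2^{m+1}-1$ blocks.
\end{proposition}

\begin{proof}
Put $b_t=b_{m+t}=2^t$ for $1\le t\le m$, and let $X_t=[-b_t,b_t]$ and $C_t(x)=b_t-|x|$. Take $s_0=2^{m+2}$ and $E_t=2^{m+3}$, so that capacity is never binding. Let $A_T(s)=|s-s_0-2|$, and let the other $A_t$ be zero.

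The net changes of level attainable at zero trading cost in either half of the horizon form the set
\[
 S=\{y\in\mathbb Z:\ y\equiv2\ (\mathrm{mod}\ 4),\ |y|\le2^{m+1}-2\},
\]
which has $2^m$ elements. Moving each $x_t$ to a nearest end of $X_t$ alters $s_T$ by at most $\sum_tC_t(x_t)$, and makes $s_T-s_0$ a multiple of $4$. Hence $\Lambda_1(s_0)=V^*\ge2$.

Let $y\in S$. The level $s_0+y$ can be reached at time $m$ at no cost, so summing~\eqref{eq:main} gives $\Lambda_{m+1}(s_0+y)\ge2$. Since $-y\in S$, the horizon can be completed at no cost from the level $s_0+y+2$, so that $\Lambda_{m+1}(s_0+y+2)\le0$. Thus $\Lambda_{m+1}$ alternately falls and rises across $2^{m+1}-1$ consecutive intervals, and needs at least that many blocks.
\end{proof}

Finally, the work in Theorem~\ref{thm:alg} must grow at least as fast as $KT$ when the costs are known only through their values. Let $K,T\ge2$, $s_0=0$, $E_t=K$ and $C_t=0$, with $X_1=[0,K]$ and $X_t=\{0\}$ for $t\ge2$. Take $A_1(s)=-(T-1)\lfloor s\rfloor^2$, and $A_t(j)=j^2$ at integer levels $j$ for $t\ge2$. Every integer level $j$ is then optimal. Lowering any one value $A_t(j)$, $t\ge2$, by $1/2$ preserves convexity on the integers and makes $j$ the only optimal level. A deterministic algorithm must therefore inspect all the $K(T-1)$ such values at the levels which it does not choose.

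\begin{thebibliography}{99}

\bibitem{CZ} J.~Cruise and S.~Zachary, ``The optimal control of storage for arbitrage and buffering, with energy applications,'' arXiv:1509.05788, 2015.

\bibitem{CFGZ} J.~Cruise, L.~Flatley, R.~Gibbens and S.~Zachary, ``Control of energy storage with market impact: Lagrangian approach and horizons,'' \emph{Operations Research}, vol.~67, 2019.

\bibitem{Gould} F.~J. Gould, ``Extensions of Lagrange multipliers in nonlinear programming,'' \emph{SIAM Journal on Applied Mathematics}, vol.~17, 1969.

\bibitem{TW} J.~Tind and L.~A. Wolsey, ``An elementary survey of general duality theory in mathematical programming,'' \emph{Mathematical Programming}, vol.~21, 1981.

\bibitem{Bach} F.~Bach, ``Submodular functions: from discrete to continuous domains,'' \emph{Mathematical Programming}, vol.~175, 2019.

\bibitem{FA} A.~Fix and S.~Agarwal, ``Duality and the continuous graphical model,'' in \emph{European Conference on Computer Vision}, 2014.

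\bibitem{BLMMC} H.~Bauermeister, E.~Laude, T.~M\"ollenhoff, M.~Moeller and D.~Cremers, ``Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields,'' arXiv:2107.06028, 2021.

\bibitem{ZS} S.~Zhang and X.~A. Sun, ``Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization,'' arXiv:1912.13278.

\bibitem{KPR} V.~Kolmogorov, T.~Pock and M.~Rolinek, ``Total variation on a tree,'' arXiv:1502.07770, 2015.

\bibitem{BFGK} A.~Bhathena, S.~Fattahi, A.~G\'omez and S.~K\"u\c{c}\"ukyavuz, ``A parametric approach for solving convex quadratic optimization with indicators over trees,'' arXiv:2404.08178, 2024.

\bibitem{AG} A.~Atamt\"urk and A.~G\'omez, ``Strong formulations for quadratic optimization with M-matrices and indicator variables,'' \emph{Mathematical Programming}, vol.~170, 2018.

\bibitem{HGP} S.~Han, A.~G\'omez and J.-S. Pang, ``On polynomial-time solvability of combinatorial Markov random fields,'' preprint, 2022.

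\bibitem{Topkis} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol.~26, 1978.

\bibitem{Bangert} V.~Bangert, ``Mather sets for twist maps and geodesics on tori,'' \emph{Dynamics Reported}, vol.~1, 1988.

\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, vol.~49, 1952.

\bibitem{Prat} E.~Prat, R.~M. Lusby, J.~M. Morales, S.~Pineda and P.~Pinson, ``How long is long enough? Finite-horizon approximation of energy storage scheduling problems,'' arXiv:2411.17463, 2024.

\bibitem{AHO} R.~K. Ahuja, D.~S. Hochbaum and J.~B. Orlin, ``Solving the convex cost integer dual network flow problem,'' \emph{Management Science}, vol.~49, 2003.

\bibitem{LSW} Y.~T. Lee, A.~Sidford and S.~C. Wong, ``A faster cutting plane method and its implications for combinatorial and convex optimization,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2015.

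\bibitem{SMAWK} A.~Aggarwal, M.~M. Klawe, S.~Moran, P.~Shor and R.~Wilber, ``Geometric applications of a matrix-searching algorithm,'' \emph{Algorithmica}, vol.~2, 1987.

\end{thebibliography}

\end{document}
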